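# On the Radius of Optimality of Epanechnikov Mean Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Epanechnikov Mean Shift clusters data by climbing to local maxima of a kernel density estimate. Huang, Fu and Sidiropoulos proved that a slightly modified version reaches an exact local maximum in finitely many steps. However, the neighborhood in which that point is optimal can be arbitrarily small. We determine how large any efficient algorithm can make it. For $M$ data points and bandwidth $w$, the threshold is exactly $w/M$. Adding exchanges of at most two points to Mean Shift yields, in polynomial time, a point that is optimal within distance $w/M$. For every fixed $c>1$, the same task at distance $cw/M$ is PLS-complete. With an inverse-polynomial tolerance the task becomes polynomial again, and the best exponent has order $c^2$ under the Exponential Time Hypothesis. For $c=M^\epsilon$, it is NP-hard even to come within $M^\alpha$ bandwidths of such a point, for any $\alpha<\epsilon$.

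## 1 Introduction

Mean Shift [8, 6, 7] identifies clusters with the modes of a kernel density estimate (KDE). With the Epanechnikov kernel, an iteration replaces the current point by the average of the data within distance $w$. Huang, Fu and Sidiropoulos [9] showed that, once data points at distance exactly $w$ are handled properly, the iteration stops at a local maximum. Later work treated other distances [15] and other kernels [19].

Local maximality says nothing about the size of the neighborhood. A user would rather know that no better centroid exists within a stated distance $r$. Chen, Sun and Yin [5] studied this kind of guarantee for general non-convex problems under the name *$R$-local minimizer*. We call such a point an *$r$-mode*. As $r$ grows, the notion moves from the guarantee of [9] to global optimality.

Existing results on the complexity of mode finding concern the global problem. There are approximation algorithms [11, 13], exact algorithms in low dimension [12], and NP-hardness results for the box kernel [13] and for general sums of clipped convex functions [2]. The two closest results on local optima concern other problems. Manthey, Morawietz, van Rhijn and Sommer [14] proved that Hartigan's single-point exchange method for $K$-means is PLS-complete. Ahmadi and Zhang [1] proved that it is NP-hard to get near a local minimizer of a quadratic function over a polytope. We know of no earlier result on the radius of optimality that can be attained efficiently for a KDE.

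This paper finds that radius, including its leading constant, and describes what happens beyond it.

| Radius $r$ | Complexity of finding an $r$-mode |
|---|---|
| $w/M$ | Polynomial time (Theorem 1) |
| $cw/M$, any fixed $c>1$ | PLS-complete (Theorem 2) |
| $cw/M$, with tolerance $\delta$ | $M^{c^2+O(1)}d/\delta$ operations in dimension $d$; no exponent $o(c^2)$ under ETH (Theorem 3) |
| $M^{\epsilon}w/M$ | NP-hard, even with location error $M^\alpha w$ for $\alpha<\epsilon$ (Theorem 4) |

The lower bounds apply to all algorithms, whether or not they resemble Mean Shift. They rest on a two-way correspondence: searching a ball of radius about $\sqrt q\,w/M$ amounts to exchanging about $q$ data points.

### 1.1 Illustrative Example

Let $w=1$ and take the two points $0$ and $1+\xi$ on the line, with $0<\xi<2/5$. From either point, the algorithm of [9] stops at once, at a true local optimum. The loss $f$ defined below equals $1$ there, but $f(2\xi)=1-2\xi+5\xi^2<1$. So the radius of optimality is below $2\xi$, which can be arbitrarily small.

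Now take $M-1$ copies of $0$ and one point at $\sqrt{M/(M-1)}$. There are two global modes, at $0$ and at $1/\sqrt{M(M-1)}$, and an arbitrarily small displacement of the last point decides which is better. Their distance is just above $1/M$. We will see that near-ties cause no trouble at radius $1/M$, while at slightly larger radii they can simulate any local search problem.

## 2 Background: KDE Modes and Local Search

### 2.1 Modes with a Radius

The input consists of $x_1,\dots,x_M\in\mathbb Q^d$, with $M\ge2$ and repetitions allowed, and a rational bandwidth, all written in binary. We rescale so that $w=1$. The Epanechnikov KDE is then a positive multiple of $M-f$, where
$$f(z)=\sum_{i=1}^M\min(\|z-x_i\|^2,1).$$
The *window* of $z$ is $\mathcal I(z)=\{i:\|z-x_i\|<1\}$.

**Definition 1.** A point $z$ is an *$(r,\delta)$-mode* if $\mathcal I(z)\neq\emptyset$ and $f(z)\le f(y)+\delta$ whenever $\|y-z\|\le r$. An *$r$-mode* is an $(r,0)$-mode.

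As in [9], the condition on the window excludes points of zero density. A global minimizer of $f$ is an $r$-mode for every $r$, so $r$-modes always exist.

### 2.2 Local Search

The class PLS [10] consists of local search problems in which costs and improving moves can be computed in polynomial time. We use two known results, besides the NP-hardness of Clique.

1. The following problem, LocalOpt, is PLS-complete [10]. A Boolean circuit maps each bit string $\chi$ to a string $\mathrm{next}(\chi)$ of the same length and a non-negative binary integer $\mathrm{cost}(\chi)$. The task is to find $\chi$ with $\mathrm{cost}(\mathrm{next}(\chi))\ge\mathrm{cost}(\chi)$.
2. Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a $\nu$-vertex graph has a $k$-clique in time $g(k)\nu^{o(k)}$, for any computable $g$ [4].

We call a search problem PLS-complete if it and LocalOpt reduce to each other in polynomial time. A set function is *quadratic* if it is a polynomial of degree at most two in the indicator vector of the set. A *flip* adds or removes one element.

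## 3 Function Analysis

For $S\subseteq[M]$, put
$$f_S(z)=\sum_{i\in S}\|z-x_i\|^2+M-|S|,\qquad G(S)=\min_z f_S(z).$$
The functions $f_S$ are the upper bounds used in [9]. Writing $\mu_S$ for the mean of a non-empty $S$, we have
$$f(z)=\min_S f_S(z)=f_{\mathcal I(z)}(z),\qquad f_S(z)=G(S)+|S|\,\|z-\mu_S\|^2. \tag{1}$$
In particular, $f(\mu_S)\le G(S)$ and $G(\mathcal I(z))\le f(z)$.

**Lemma 1.** *If $z$ is an $(r,\delta)$-mode with $\delta<r^2$, then $\|z-\mu_{\mathcal I(z)}\|\le\sqrt\delta$.*

*Proof.* Let $\rho$ be this distance, and move $z$ toward $\mu_{\mathcal I(z)}$ by $t=\min(r,\rho)$. By (1), $f$ drops by at least $\rho^2-(\rho-t)^2\ge t^2$. Hence $t^2\le\delta<r^2$, which forces $t=\rho$. ∎

We next compare a non-empty set $S$ with all other sets. Let $n=|S|$ and translate so that $\mu_S=0$. Put $\sigma_j=-1$ for $j\in S$ and $\sigma_j=1$ otherwise, and let $\gamma_j=\sigma_j(\|x_j\|^2-1)$. For $D\subseteq[M]$, write
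$$T=S\triangle D,\qquad m=|T|=n+\sum_{j\in D}\sigma_j,\qquad s=\sum_{j\in D}\sigma_jx_j,\qquad \Gamma=\sum_{j\in D}\gamma_j .$$

**Lemma 2.** *With this notation,*
$$f_T(u)-G(S)=m\|u\|^2-2s^\top u+\Gamma, \tag{2}$$
$$\Phi(D):=m\,\big(G(T)-G(S)\big)=m\Gamma-\|s\|^2. \tag{3}$$
*The function $\Phi$ is quadratic, with $\Phi(\emptyset)=0$ and $\Phi(\{j\})=n\gamma_j-1$.*

*Proof.* Expanding $f_T(u)=f_S(u)+\sum_{j\in D}\sigma_j(\|u-x_j\|^2-1)$ gives (2). Minimizing over $u$ gives (3) when $m>0$. When $m=0$, we have $s=0$ and both sides of (3) vanish. Each of $m$, $s$ and $\Gamma$ is affine in the indicator vector of $D$, so $\Phi$ is quadratic. Finally, $\Phi(\{j\})=(n+\sigma_j)\gamma_j-(1+\sigma_j\gamma_j)$. ∎

The case $|D|=1$ is the update formula behind Hartigan's method, and the margin it provides is analogous to one in [18]. For larger $D$, we use the fact that a quadratic function is controlled by its values on small sets.

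**Definition 2.** A set $S$ is *$(q,\theta)$-stable* if $G(T)\ge G(S)-\theta$ whenever $|T\triangle S|\le q$.

**Proposition 1.** *Let $S$ be $(q,\theta)$-stable, with $q\ge2$ and $0\le\theta\le M^{-2}$. Then $S\ne\emptyset$ and $\mathcal I(\mu_S)=S$. Moreover,*
$$f_T(y)\ge f(\mu_S)\quad\text{whenever } |T\triangle S|>q \text{ and } \|y-\mu_S\|\le\sqrt{q-1}/M .$$
*In particular, $\mu_S$ is a $(\sqrt{q-1}/M,\theta)$-mode.*

*Proof.* The empty set is not stable, since $G(\emptyset)=M$ and $G(\{j\})=M-1$. Use the notation of Lemma 2. Stability gives $\Phi(D')\ge-1/M$ for $|D'|\le q$. Applied to singletons, this shows that every $\gamma_j$ is positive. Hence $\mathcal I(\mu_S)=S$ and $f(\mu_S)=G(S)$.

Let $k=|D|>q$ and $\tau=(k-1)/(q-1)$. Split $\Phi(D)=\Phi_1+\Phi_2$, where $\Phi_1=n\Gamma-k$ collects the singleton terms and $\Phi_2$ the pair terms. Averaging over all $q$-element subsets of $D$ gives
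$$\frac qk\Big(\Phi_1+\frac{\Phi_2}{\tau}\Big)\ge-\frac1M .$$
Since $k\le M$ and $\tau/q\le\tau-1$, we obtain $\Phi(D)\ge-(\tau-1)(\Phi_1+1)$. With $\lambda=m+(\tau-1)n>0$, equation (3) turns this into
$$\|s\|^2\le\lambda\Gamma-(\tau-1)(k-1).$$
Now insert $2s^\top u\le\lambda\|u\|^2+\|s\|^2/\lambda$ in (2), and use $\lambda\le\tau M$:
$$f_T(u)-G(S)\ge(\tau-1)\Big(\frac{k-1}{\lambda}-n\|u\|^2\Big)\ge(\tau-1)\Big(\frac{q-1}{M}-M\|u\|^2\Big).$$
This is non-negative for $\|u\|\le\sqrt{q-1}/M$. The sets with $|T\triangle S|\le q$ satisfy $f_T\ge G(S)-\theta$ everywhere, so the last claim follows from (1). ∎

For the converse direction, we embed discrete problems in $f$. Let
$$P(D)=\sum_{j\in D}b_j+\sum_{\{i,j\}\subseteq D}b_{ij},\qquad R(D)=\frac{P(D)}{n+|D|}\qquad(D\subseteq[N]),$$
where the coefficients are integers of absolute value at most $B\ge1$, and $n$ is a perfect square. For a data set of size $M\ge n+N$, put
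$$\eta=B^{-2}M^{-10},\qquad \zeta=M^{-9}.$$
Define a symmetric matrix by $C_{jj}=b_j/(2n)$ and $C_{ij}=(C_{ii}+C_{jj})/2-b_{ij}/4$. With distinct coordinate vectors $e_*,e_1,\dots,e_N$, the *gadget* of $P$ consists of the rational vectors
$$v_j=e_j+\frac{e_*}{\sqrt n}+\eta\pi_j,\qquad \pi_j=\sum_{i=1}^N C_{ij}e_i .$$
Since $\|\pi_j\|^2\le NB^2$, the *perturbation* $\eta\pi_j$ has norm at most $\zeta$.

**Lemma 3.** *Suppose the data contain a set $A$ of $n$ points with mean $p$, together with the points $p+v_j$, $j\in[N]$. For all subsets $D,D'$ of the latter points,*
$$0\le G(A\cup D)-G(A)-\eta R(D)\le\frac{\eta}{2M^2}, \tag{4}$$
$$\|\mu_{A\cup D}-\mu_{A\cup D'}\|\le\frac{\sqrt{|D\triangle D'|}}{n}+2\zeta. \tag{5}$$

*Proof.* Take $p=0$, and let $k=|D|$ and $k'=|D'|$. Rearranging (3) gives
$$(n+k)\big(G(A\cup D)-G(A)\big)=\sum_{j\in D}\big(n\|v_j\|^2-n-1\big)+\sum_{\{i,j\}\subseteq D}\big(\|v_i-v_j\|^2-2\big).$$
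By the choice of $C$, the summands equal $\eta b_j+n\eta^2\|\pi_j\|^2$ and $\eta b_{ij}+\eta^2\|\pi_i-\pi_j\|^2$. The terms in $\eta^2$ are non-negative and total at most $2\eta^2N^2B^2(n+k)$. This proves (4).

Without the perturbations, the two means have inner product $(|D\cap D'|+kk'/n)/((n+k)(n+k'))$. Their squared distance is therefore $|D\triangle D'|/((n+k)(n+k'))$. The perturbations move each mean by at most $\zeta$, which proves (5). ∎

Distinct fractions with denominators at most $M$ differ by at least $M^{-2}$. By (4), any decrease of $R$ thus decreases $G$ by at least $\eta/(2M^2)$.

**Proposition 2.** *Let $n\ge10N$, and let the data consist of a set $A$ of $n$ copies of the origin and the points $v_1,\dots,v_N$, so that $M=n+N$. Let $q\ge1$, $r\ge\sqrt q/n+M^{-6}$ and $\delta=\eta/(4M^2)$. Then the window of every $(r,\delta)$-mode has the form $A\cup D$, where $R(D)\le R(D')$ whenever $|D\triangle D'|\le q$.*

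*Proof.* Let $z$ be such a mode and $S=\mathcal I(z)$. Lemma 1 gives $\|z-\mu_S\|\le\sqrt\delta$. Note also that $\sqrt\delta+2\zeta\le M^{-6}$.

Suppose that $S$ misses the origin. Then $S$ consists of gadget points, so $1\le\|z\|\le1+0.6/n$. Let $y$ be $z$ moved by $1/n$ toward the origin. Then $\|y\|^2\le1-0.4/n$ and $\|y-\mu_S\|\le2/n$, so
$$f(y)\le f_{S\cup A}(y)\le G(S)+4N/n^2-0.4<f(z)-\delta .$$
This contradiction shows that $S=A\cup D$.

If $R(D')<R(D)$ and $|D\triangle D'|\le q$, then $\mu_{A\cup D'}$ is within distance $r$ of $z$ by (5). Its loss is at most $G(A\cup D')\le G(S)-2\delta\le f(z)-2\delta$, again a contradiction. ∎

## 4 A Sharp Threshold at Radius $w/M$

### 4.1 Reaching the Threshold

**Algorithm 1: Epanechnikov Mean Shift with exchanges**

*Input:* the data, a starting index $i$, an integer $q\ge2$ and a tolerance $0<\theta\le1$.

1. Set $S\leftarrow\{i\}$.
2. Take a Mean Shift step, $S\leftarrow\mathcal I(\mu_S)$.
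3. If some $T$ with $|T\triangle S|\le q$ has $G(T)<G(S)-\theta$, set $S\leftarrow T$ and go to step 2.
4. Return $\mu_S$.

By (1), step 2 never increases $G$. Thus $0\le G(S)\le M-1$ throughout, and $S$ is never empty. The algorithm reaches a $(q,\theta)$-stable set within $M/\theta$ rounds. A round takes $O(M^{q+1}d)$ arithmetic operations on numbers of polynomial length.

Although the algorithm ignores small improvements, its output is exactly optimal at radius $1/M$.

**Theorem 1.** *With $q=2$ and $\theta=1/(16M^3)$, Algorithm 1 returns a $(1/M)$-mode within $16M^4$ rounds.*

*Proof.* Let $S$ be the final set, and use the notation of Lemma 2. By Proposition 1, it remains to show that $f_T(u)\ge G(S)$ when $|D|\in\{1,2\}$ and $\|u\|\le1/M$.

Stability and (3) give $\|s\|^2\le m(\Gamma+\theta)$. Hence, by (2),
$$f_T(u)-G(S)\ge\big(\sqrt{\Gamma+\theta}-\sqrt m\,\|u\|\big)^2-\theta. \tag{6}$$
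Stability also gives $n\gamma_j-1\ge-(n+1)\theta$ for every $j$. All $\gamma_j$ are positive, so $n(\Gamma+\theta)\ge1-\theta$. Since $S\ne T$, we have $mn\le M(M-1)$. Therefore
$$\sqrt n\,\big(\sqrt{\Gamma+\theta}-\sqrt m\,\|u\|\big)\ge\sqrt{1-\theta}-\sqrt{1-\frac1M}\ge\frac1{2M}-\theta\ge\frac1{4M}\ge\sqrt{n\theta}.$$
So the right side of (6) is non-negative. ∎

### 4.2 Hardness Just Above the Threshold

Just above radius $1/M$, Proposition 2 gives optimality of $R$ under single flips only. The known hardness of flips for quadratic functions [16] does not settle this case. Every flip changes the denominator of $R$ by a factor of about $1\pm1/n$, which can swamp the exponentially small relative gains in a hard instance. The device used in [14] is also unavailable: there the denominator is the product of the sizes of two parts, and it stays fixed under flips between odd bisections.

We build instead a quadratic function that is divisible by $n+|D|$ on all the sets that matter. The idea of letting copies of a circuit take turns goes back to Krentel's reductions and to Schäffer and Yannakakis; see [16]. Here, whenever one copy is being rewritten, the cost is a *linear* function of another copy. Multiplying that cost by the changing cardinality then keeps the degree at two.

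We need one elementary fact. Suppose that $D'$ is a flip of $D\subseteq[N]$, that $|F(D)|\le n/2$, and that $F(D')\le F(D)-1$. With $m=n+|D|$,
$$\frac{F(D)}{n+|D|}-\frac{F(D')}{n+|D'|}\ge\frac{m\pm F(D)}{m(m\pm1)}\ge\frac{n}{2(n+N)^2}. \tag{7}$$

**Lemma 4.** *For a LocalOpt circuit with $L\ge2$ nodes, there are $N\le16L$ and $n_0=O(L^6)$ with the following property. Given $n\ge n_0$, one can compute in polynomial time an integer quadratic function $P$ on subsets of $[N]$, with $P(\emptyset)=0$, such that a solution of LocalOpt can be read from any set at which no flip decreases $P(D)/(n+|D|)$.*

*Proof.* We assume fan-in at most two and number the nodes, including the inputs, in topological order.

*The ground set.* A *tile* for an input node assigns it a value. A tile for a gate assigns values to the gate and its predecessors, consistently with the gate's operation. Each node has at most four tiles. The ground set consists of four *registers*, indexed by $\mathbb Z_4$, each with its own copy of every tile. Two tiles *conflict* in the following cases:

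- They are in the same register and give some node different values.
- They are in registers $i$ and $i+1$, and for some $j$ the first gives the $j$-th output bit of $\mathrm{next}$ a value opposite to the one the second gives the $j$-th input.
- They are in registers $i$ and $i+2$.

For a set $D$ of tiles, let $y_{i,g}$ count its tiles for node $g$ in register $i$. Put
$$k_i=\sum_g y_{i,g},\qquad \kappa_e=L-k_0-k_2,\qquad \kappa_o=L-k_1-k_3 .$$
Let $H_1$ count the conflicting pairs in $D$, and let
$$H_2=\sum_{i}\sum_{g=2}^L(L+1-g)\,y_{i,g}(1-y_{i,g-1}),\qquad H_3=\kappa_e\kappa_o .$$
If $H_1=0$, then all $y_{i,g}\in\{0,1\}$, and at most one even and one odd register are non-empty. In that case $H_2,H_3\ge0$. If also $H_2=0$, each register holds tiles for a prefix of the nodes.

Call $D$ *legal* if $H_1=H_2=H_3=0$. A legal set has one *full* register, or two adjacent ones, where full means having a tile for every node. A full register records a correct evaluation of the circuit.

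We will use the following extension property. If $H_1=H_2=0$, register $i$ is not full, and registers $i+1$ and $i+2$ are empty, then the prefix in register $i$ can be extended without conflict. For an input node, copy the value that register $i-1$ gives the corresponding output, or choose freely if it gives none. For a gate, use the values already given to its predecessors.

*Illegal sets.* Every illegal set has a flip that decreases $(H_1,H_2,H_3)$ lexicographically.

- If $H_1>0$, remove a conflicting tile.
- If $H_1=0<H_2$, remove the tile at some $(i,g)$ with $y_{i,g}=1$ and $y_{i,g-1}=0$. One term of $H_2$ falls by $L+1-g$, and the next rises by at most $L-g$.
- If $H_1=H_2=0<H_3$, choose $i$ with registers $i+1$ and $i+2$ empty, and extend register $i$.

On all sets, $|H_2|\le48L^2$ and $|H_3|\le49L^2$. So the chosen flip decreases the integer
$$H=(100L^2)^2H_1+100L^2H_2+H_3 .$$
Also $|H|=O(L^6)$. Take $n_0=O(L^6)$ larger than both $2\max|H|$ and $2L$.

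*The objective.* Let $\ell_i$ be the sum, over bit positions $j$, of $2^j$ times the number of tiles of $D$ in register $i$ that belong to the node for bit $j$ of the cost and give it value $1$. This function is linear, and on a full register it equals the recorded cost. Put
$$\ell_e=\ell_0+\ell_2,\quad \ell_o=\ell_1+\ell_3,\quad a_e=y_{0,L}+y_{2,L},\quad a_o=y_{1,L}+y_{3,L},$$
and define the quadratic functions
$$V=\ell_e+\ell_o+(a_e-a_o)(\ell_e-\ell_o),$$
$$W=(n+2L)V-2\kappa_e\ell_o-2\kappa_o\ell_e,\qquad E=\sum_i y_{i,L}(k_{i-1}-k_{i+1}).$$
On legal sets, $V$ and $E$ take the following values.

| Full registers | $V$ | $E$ |
|---|---|---|
| $i$ only | $2\ell_i$ | $k_{i-1}-k_{i+1}$ |
| $i$ and $i+1$ | $\ell_i+\ell_{i+1}$ | $0$ |

On a legal set, $\kappa_e\neq0$ implies $V=2\ell_o$, and $\kappa_o\ne0$ implies $V=2\ell_e$. Since $|D|=2L-\kappa_e-\kappa_o$, we obtain the required divisibility:
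$$W=(n+|D|)\,V\quad\text{on legal sets}.$$

Let $U\ge1$ be an integer bounding the sum of the absolute coefficients of $W+E$, and set
$$P_0=4(n+N)^2U\,H+W+E,\qquad R_0(D)=\frac{P_0(D)}{n+|D|}.$$
At an illegal set, (7) shows that the flip found above decreases $R_0$ by at least $2nU-2U/n>0$.

On legal sets, $R_0=V+E/(n+|D|)$ with $|E|\le L<n/2$. A flip between legal sets therefore decreases $R_0$ if it decreases $V$. By (7), it also does so if it preserves $V$ and decreases $E$.

*Legal sets.* Suppose registers $i$ and $i+1$ are both full. If $\ell_i>\ell_{i+1}$, removing the last tile of register $i$ decreases $V$. Otherwise, removing the last tile of register $i+1$ does not increase $V$, and it takes $E$ from $0$ to $1-L$. In both cases $R_0$ decreases.

So at a local minimum exactly one register $i$ is full. Let $\chi$ be its input. Register $i+2$ is empty because there are no conflicts. Register $i-1$ is empty too, since otherwise removing its last tile would preserve $V$ and decrease $E$.

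Register $i+1$ can therefore be extended. The extension must make it full, since otherwise it would preserve $V$ and decrease $E$. By the second conflict rule, register $i+1$ then has input $\mathrm{next}(\chi)$. Thus $V$ changes by $\mathrm{cost}(\mathrm{next}(\chi))-\mathrm{cost}(\chi)$. This cannot be negative, so $\chi$ solves LocalOpt.

Finally, let $P(D)=nP_0(D)-P_0(\emptyset)(n+|D|)$. Then $P(\emptyset)=0$, and the ratio $P(D)/(n+|D|)=nR_0(D)-P_0(\emptyset)$ has the same local minima as $R_0$. ∎

**Theorem 2.** *For every fixed $c>1$, finding a $(c/M)$-mode is PLS-complete. For every fixed $0<\alpha<1$, it remains so with $c=1+M^{-\alpha}$.*

*Proof.* Let $q\geq c^2+1$ be a fixed integer. Finding a $(q,0)$-stable set is a PLS problem, since each set has polynomially many neighbors and $G$ is computable in polynomial time. By Proposition 1, the mean of such a set is a $(c/M)$-mode.

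For hardness, apply Lemma 4 with $n$ equal to a sufficiently large fixed even power of $L$, and form the data of Proposition 2. Their length is polynomial in $L$. The choice of $n$ ensures $n\ge\max(n_0,10N)$ and
$$M\Big(\frac1n+M^{-6}\Big)=1+\frac Nn+M^{-5}\le c .$$
By Proposition 2 with $q=1$, the window of any $(c/M)$-mode gives a set at which no flip decreases $R$. Lemma 4 then gives a solution of LocalOpt. ∎

Thus the constant in Theorem 1 is optimal unless every PLS problem can be solved in polynomial time. The growing dimension in the reduction is necessary. For fixed $d$, one can find a global mode by enumerating the polynomially many windows.

## 5 Hardness at Larger Radii

### 5.1 Modes up to a Tolerance

Theorem 2 uses exponentially small differences in density. If these are tolerated, every fixed $c$ becomes tractable, but the exponent must grow quadratically with $c$. The clique reduction below is of a kind familiar from parameterized local search [17].

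**Theorem 3.** *For an integer $c\ge1$ and $0<\delta\le1$, a $(c/M,\delta)$-mode can be found in $O(M^{c^2+5}d/\delta)$ arithmetic operations. Under ETH, no algorithm finds one in time $g(c)(\mathcal L/\delta)^{o(c^2)}$, where $\mathcal L$ is the input length and $g$ is any computable function.*

*Proof.* For the upper bound, run Algorithm 1 with $q=c^2+1$ and $\theta=\min(\delta,M^{-2})$, and apply Proposition 1.

For the lower bound, take a graph with $\nu$ vertices and an integer $k\le\nu$. The ground set consists of the $N=k\nu$ pairs (vertex, label), with labels in $[k]$. Two pairs conflict unless their labels differ and their vertices are adjacent. Let
$$P(D)=2\cdot\#\{\text{conflicts in }D\}-|D|,\qquad n=16N^2 .$$
Form the data of Proposition 2 with $B=2$ and $q=2k$. Then $\delta=M^{-12}/16$, and the radius $c/M$ with $c=\lceil2\sqrt k\rceil$ is large enough. A $(c/M,\delta)$-mode gives a set $D$ that minimizes $R$ among all sets within $2k$ flips of it.

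This set has no conflict, because removing a conflicting element would decrease $R$ by (7). Conflict-free sets have at most $k$ elements, so all of them are within $2k$ flips of $D$. On them, $R=-|D|/(n+|D|)$ decreases strictly with size. Hence $|D|=k$ exactly when the graph has a $k$-clique. Since $\mathcal L/\delta=\nu^{O(1)}$ and $c^2=O(k)$, the claim follows from [4]. ∎

### 5.2 Locating a Mode Roughly

In the instances above, all $r$-modes lie near the origin, so only their fine position is hard to find. We now place gadgets along a long line. The answer to a clique problem will decide at which end of the line the $r$-modes lie.

Let $n$ be an odd square and $J\ge1$. The *track points* are
$$p_t=\frac{2t}{n}\,e_0,\qquad t\in\mathbb Z,\quad -\frac{n-1}2\le t\le J+\frac{n-1}2 .$$
We call the $e_0$-coordinate *axial*, and call $p_0,\dots,p_J$ the *stations*. Let $A_t$ be the set of $n$ consecutive track points centered at station $t$.

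At station $t$, add the points $p_t+v_{t,j}$, $j\in[N]$, where the $v_{t,j}$ form the gadget of a function $P_t$. The gadgets share $e_*$, $B$ and $\eta$. Otherwise each has its own coordinates, and all are orthogonal to $e_0$. Thus $M=J+n+(J+1)N$.

The squared deviations of $m$ consecutive track points from their mean sum to $m(m^2-1)/(3n^2)$. So every $A_t$ has the same value
$$G(A_t)=G_*:=M+\psi(n),\qquad\text{where }\ \psi(m)=\frac{m(m^2-1)}{3n^2}-m .$$

**Lemma 5.** *There is an absolute constant $K\ge5$ such that, if $n\ge K$ and $r\ge K\sqrt N/n$, the window of every $r$-mode is $A_t\cup D$ for some station $t$ and some subset $D$ of its gadget.*

*Proof.* All implied constants below are absolute. Let $z$ be an $r$-mode and $S=\mathcal I(z)$, so that $z=\mu_S$ by Lemma 1. The set $S$ consists of $m$ consecutive track points and $k$ gadget points. Let $z_0$ be the axial coordinate of $z$, and $\rho$ its distance from the axis. Then
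$$\rho^2=\frac{k+k^2/n}{(m+k)^2}+O(\zeta)\le\frac1{|S|}+\frac1n+O(\zeta). \tag{8}$$

*Step 1: $m=\Omega(n)$ and $\rho^2=O(1/n)$.* Suppose $S$ is a single gadget point, at station $t$. Then $1\le\|z-p_t\|\le1+0.6/n$. Moving $z$ by $1/n$ toward $p_t$ changes $f$ by at most $1/n^2-0.4/n<0$, which is impossible.

So $k=0$ or $|S|\ge2$, and in both cases $\rho^2<3/4$. Thus $S$ contains every track point within axial distance $1/2$ of $z_0$. There are $\Omega(n)$ of these, since $z_0$ lies between the ends of the track. Now (8) gives $\rho^2=O(1/n)$.

*Step 2: $z_0$ is within $O(1/n)$ of a station, and $m=n+O(1)$.* The track points of $S$ are those at axial distance less than $\sqrt{1-\rho^2}=1-O(1/n)$ from $z_0$.

Suppose $z_0<0$. Gadget points have non-negative axial coordinates, so the track points of $S$ have mean at most $z_0$. The leftmost of them is at least $-1$, and the rightmost is at least $z_0+1-O(1/n)$. Hence $z_0\ge z_0/2-O(1/n)$, so $z_0\ge-O(1/n)$. The same argument applies beyond the last station. The track extends by $1-1/n$ past both extreme stations, so $m=n+O(1)$.

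*Step 3: $G(S)\le G_*$.* Let $x\in S$ be a gadget point at station $t$. Direct expansion gives
$$\|x-z\|^2=\Big(\frac{2t}n-z_0\Big)^2+1+\frac1n-\frac{2(1+k/n)}{m+k}+\frac{k+k^2/n}{(m+k)^2}+O(\zeta).$$
Deleting $x$ moves the mean by at most $1/(|S|-1)\le r$, so it cannot decrease $G$. By Lemma 2, this means $\|x-z\|^2\le1-1/(m+k)$. Combining the two relations,
$$\Big(\frac{2t}n-z_0\Big)^2\le\frac{m(n-m)}{n(m+k)^2}+O(\zeta)=O(n^{-2}).$$
Only $O(1)$ stations satisfy this inequality, so $k=O(N)$. By (8), $\rho=O(\sqrt N/n)$. With Step 2, this puts $z$ within distance $r$ of a station $p_{t'}$. Therefore $G(S)=f(z)\le f(p_{t'})\le G_*$.

*Step 4: the form of $S$.* Let $Y$ be the sum of the squared axial deviations of $S$ from $z_0$. Adding the other coordinates gives
$$G(S)=M+Y-m-\frac{k(n-m)}{n(m+k)}+O(M\zeta).$$
The track points alone give $Y-m\ge\psi(m)$. From $\psi(m+1)-\psi(m)=m(m+1)/n^2-1$, we get $\psi(m)\ge\psi(n)+|m-n|/n$. If $m\ne n$, it follows that
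$$G(S)-G_*\ge\frac{m}{n(m+k)}-O(M\zeta)\ge M^{-2}-O(M^{-8})>0,$$
contrary to Step 3. So $m=n$, and the track part of $S$ is some $A_t$. A gadget point from another station would raise $Y$ by at least $\frac n{n+1}(2/n)^2\ge M^{-2}$, giving the same contradiction. ∎

**Theorem 4.** *Fix $0<\alpha<\epsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a point within distance $M^\alpha$ of an $M^{\epsilon-1}$-mode. This holds even if every coordinate has $O(\log M)$ bits.*

*Proof.* Take a graph on $N-1$ vertices with clique number $\omega$, and a target $h$ with $2\le h\le N-1$. The ground set consists of the vertices and one dummy element. Two elements conflict unless they are adjacent vertices.

Let $Z=NJ$. At station $t$, give each vertex the weight $2Z+t$ and the dummy the weight $(2h-1)Z-t$. The number $B=5NZ$ exceeds the total weight. Define
$$P_t(D)=B\cdot\#\{\text{conflicts in }D\}-\mathrm{weight}_t(D),\qquad R_t(D)=\frac{P_t(D)}{n+|D|}.$$
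Sets with a conflict have $P_t>0$. The conflict-free sets are the cliques and the dummy alone. Hence
$$\min_DR_t(D)=-\max\Big\{\frac{\omega(2Z+t)}{n+\omega},\ \frac{(2h-1)Z-t}{n+1}\Big\}.$$
Assume $n\ge2N^2$. There are two cases.

- If $\omega\ge h$, the first entry is larger, because $2h/(n+h)>(2h-1)/(n+1)$. So $\min R_t$ strictly decreases with $t$.
- If $\omega<h$, the first entry is at most $(h-1)(2Z+t)/(n+1)$. This is below the second entry because $ht<Z$. So $\min R_t$ strictly increases with $t$.

Under the hypotheses of Lemma 5, any $r$-mode is $z=\mu_{A_t\cup D}$, with $f(z)=G(A_t\cup D)$. By (5), every mean $\mu_{A_{t'}\cup D'}$ at an adjacent station is within $2/n+2\sqrt N/n+4\zeta\le r$ of $z$. If $\min R_{t'}<\min R_t$, then (4) and $G(A_{t'})=G(A_t)$ show that one of these means has smaller loss than $z$, which is impossible. Therefore every $r$-mode has axial coordinate $2J/n$ when $\omega\ge h$, and axial coordinate $0$ when $\omega<h$.

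It remains to choose the sizes. Fix a rational $\beta\in(\alpha,\epsilon)$ and take $J=\Theta(n^{1/(1-\beta)})$. Then
$$M=\Theta(NJ),\qquad J/n=\Theta(J^\beta),\qquad nM^{\epsilon-1}=\Theta(N^{\epsilon-1}J^{\epsilon-\beta}).$$
Let $n$ be a sufficiently large fixed even power of $2N+1$. Then $n\ge\max(K,2N^2)$, $M^{\epsilon-1}\ge K\sqrt N/n$ and $J/n>M^\alpha$. The instance has polynomial size, and all its numerators and denominators are $M^{O(1)}$.

Given any point within distance $M^\alpha$ of an $M^{\epsilon-1}$-mode, comparing its axial coordinate with $J/n$ decides whether $\omega\ge h$. ∎

The deflation method of [9] finds a mode and declares its window to be a cluster. If the mode must be optimal within radius $M^{\epsilon-1}w$, Theorem 4 shows that naming even one member of such a cluster is NP-hard.

## 6 Conclusion

The local optimality guarantee for Epanechnikov Mean Shift can be strengthened in polynomial time to optimality within distance $w/M$. Any larger constant makes the problem PLS-complete. Allowing a tolerance restores polynomial time at radius $cw/M$, with an exponent of order $c^2$ that is necessary under ETH. At a polynomially larger radius, even the rough location of a cluster is NP-hard to find. These are worst-case results in growing dimension, and we leave open how much larger a radius can be guaranteed under statistical models of the data.
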